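# Specification tests in nonparametric regression with a vector response

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $Y=m(X)+\Sigma(X)\varepsilon$, with a response in $\mathbb R^q$, a scalar covariate, an unknown matrix function $\Sigma$ and an error independent of $X$. The conditional law of $Y$ is nondegenerate, has eight moments and is Hölder smooth of order $s>1/2$ in the covariate. No separate smoothness bound is placed on $\Sigma$. We show that the difficulty of testing the model is decided by the rotations that preserve the error law. Near a law with finitely many such rotations, a change of shape between two covariate regions can be detected at rate $n^{-1/2}$, and the error law can be estimated, up to rotation, at that rate. Near every other law, the multivariate normal included, the minimax rate of both problems is $n^{-s/(2s+1)}$ up to a power of $\log n$. Near a spherical law, a smooth and compactly supported change of shape has the exact detection boundary $n^{-s/(2s+1-1/D)}$, where $D$ is the lowest degree of a rotation invariant that registers the change.

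*JEL classification:* C12; C14; C30

*Keywords:* Affine equivalence; Error distribution; Location-scale regression; Minimax testing; Multi-reference alignment

## 1. Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$, with $X\in[0,1]$ and $Y\in\mathbb R^q$. We want to know whether

$$Y=m(X)+\Sigma(X)\varepsilon \tag{1.1}$$

for unknown functions $m$ and $\Sigma$, with $\det\Sigma>0$, and an error $\varepsilon$ independent of $X$. Under this model the covariate may move, stretch and turn the conditional distribution, but cannot change its shape. A vector response arises, for instance, when expenditures on several commodities are related to total expenditure.

For $q=1$ much is known. Akritas and Van Keilegom (2001) estimate the error law at rate $n^{-1/2}$. Einmahl and Van Keilegom (2008a) proposed testing the model through the independence of covariate and residual. Related tests are due to Neumeyer (2009), Hlávka et al. (2011) and Birke et al. (2017). For vector responses, Neumeyer et al. (2019) work with a diagonal $\Sigma$, and Wornbard et al. (2026) test the model with constant $\Sigma$. We know of no rate theory for an unrestricted $\Sigma$.

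The scalar tests rest on a reduction that Einmahl and Van Keilegom (2008a) make explicit: the model holds exactly when the standardized response is independent of $X$, whichever location and scale functionals are used. For $q\ge2$ this fails, because the conditional covariance determines $\Sigma(x)$ only up to a rotation. Prescribing a square root of the covariance changes the hypothesis. The symmetric root makes it depend on the units of measurement, and the Cholesky root on the order of the coordinates.

We determine when the scalar theory survives. Following Einmahl and Van Keilegom, we impose smoothness on the conditional law, here of order $s>1/2$. We also assume eight moments, a nondegenerate conditional covariance, and a design density bounded above and below. These conditions make $m$ and $\Sigma\Sigma^\top$ smooth, but do not bound the speed at which $\Sigma$ turns. There are three findings.

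1. If only finitely many rotations preserve the error law, the residuals can be aligned. The error law is then estimable at rate $n^{-1/2}$, and there is a test with power at that rate (Theorems 2.1–2.3).

2. Near every other error law, the minimax rate for testing and for estimating the error law is $n^{-s/(2s+1)}$, up to logarithms (Theorem 2.3). A single conditional law can be estimated at this rate without the model. For $q\geq 2$ this case includes all spherical errors. The lower bound holds with known mean and covariance, and against a single change of shape between two known regions.

3. Near a spherical law, each smooth and compactly supported change has the detection boundary $n^{-s/(2s+1-1/D)}$ for an integer $D$, with no logarithmic gap (Theorem 2.4). Every $D\ge1$ occurs already for $q=2$.

The closest ideas come from multi-reference alignment, where a signal is observed repeatedly under independent random rotations and Gaussian noise. There the first distinguishing moment governs the sample complexity (Abbe et al., 2018; Bandeira et al., 2020, 2023). Our use of two consecutive frequencies to match many moments is taken from Bandeira et al. (2020). In regression the rotations must form a smooth path, so they are dependent. We handle this by continuing the associated filter analytically, a device familiar from hidden Markov chains (Han and Marcus, 2006), and applying the Schwarz lemma. For even $D$, the exponents in the third finding are those found by Lepski et al. (1999) for estimating $L_D$ norms. Testing is known to be nearly as hard as estimation for some inequality constraints (Juditsky and Nemirovski, 2002). Here this happens for a hypothesis of independence.

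Section 2 contains the procedures and the four theorems. Section 3 gives examples and states what is left open. The assumptions and three lemmas are collected in the Appendix.

## 2. Main results

Let $\mathcal P$ be the class of laws of $(X,Y)$ satisfying assumptions (X), (S) and (V) of the Appendix. Constants $c,C>0$ may change from line to line. They depend on $\mathcal P$ and on the fixed objects in a statement, but not on $n$.

Write $P_x$ for the law of $Y$ given $X=x$, with mean $m(x)$ and covariance $V(x)$. For an affine map $u$ and a measure $Q$, let $uQ$ be the image measure. Let $Q^\circ$ be the image of $Q$ under $y\mapsto V_Q^{-1/2}(y-m_Q)$, where $m_Q$ and $V_Q$ are its mean and covariance. We also use this notation for signed measures of mass one. The error law $F$ is always taken standardized, that is, $F=F^\circ$. By the polar decomposition, (1.1) holds on an interval $J$ if and only if

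$$P_x^\circ=R(x)F,\qquad x\in J,\quad\text{for some } R(x)\in SO(q).$$

The symmetry group of $F$ is $K(F)=\{R\in SO(q):RF=F\}$.

We compare laws through their characteristic functions. Put

$$e(y)=\big(e^{\mathrm i\langle\cdot,y\rangle},\,y,\,yy^\top\big)\in\mathbb H=L_2\big((1+|t|^2)^{-q-3}dt\big)\oplus\mathbb R^q\oplus\mathbb R^{q\times q},$$

and regard $\mathbb H$ as a real Hilbert space with norm $\|\cdot\|$. A signed measure $\nu$ is identified with $\int e\,d\nu$. Rotations act as isometries. By Fourier inversion and the Cauchy–Schwarz inequality,

$$\Big|\int\varphi\,d\nu\Big|\le C\|\varphi\|_{q+3}\,\|\nu\|,\qquad\varphi\in C_c^\infty(\mathbb R^q), \tag{2.1}$$

where $\|\cdot\|_{q+3}$ is the $L_2$-Sobolev norm of order $q+3$. The *shape distance*

$$\Delta(Q,Q')=\min_{R\in SO(q)}\|Q^\circ-RQ'^\circ\|$$

is a pseudometric. It vanishes exactly when the two laws differ by an affine map with positive determinant. For an affine map $v(y)=a+By$, let $|v|$ be the Euclidean norm of $(a,B)$, and put $\dot Fv=\int e'(y)v(y)\,dF(y)$. The range of $\dot F$ is the tangent space to the affine images of $F$.

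We now define the residuals. Take $n$ even, split the sample into two halves, and put

$$\delta_n=(\log n/n)^{s/(2s+1)}.$$

Note that $\delta_n^2=o(n^{-1/2})$. Divide $[0,1]$ into equal cells of width $h\asymp\delta_n^{1/s}$. Using the first half, let $w_i(x)$ be the weights of the least squares polynomial fit of degree $\lceil s\rceil-1$ in the cell of $x$. Let $\hat P_x$ put mass $w_i(x)$ at $Y_i$, and denote its mean and covariance by $\hat m(x)$ and $\hat V(x)$. Objects that are undefined on an event of vanishing probability are defined there arbitrarily.

Fix an interval $J$ with left endpoint $x_0$. Among the *continuous* paths $\hat R:J\to SO(q)$ with $\hat R(x_0)=I$, choose one that minimizes

$$\sup_{x\in J}\|\hat P_x^\circ-\hat R(x)\hat P_{x_0}^\circ\| \tag{2.2}$$

to within $1/n$. The choice can be made measurably from a countable dense set of paths. For observations of the second half with $X_i\in J$, the *aligned residuals* are

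$$\hat\varepsilon_i=\hat R(X_i)^{-1}\hat V(X_i)^{-1/2}\{Y_i-\hat m(X_i)\}.$$

Their empirical law is denoted by $\hat F_J$. The construction uses no information about $F$.

**Theorem 2.1.** *Consider the laws in $\mathcal P$ for which (1.1) holds on $J$, and let $F$ denote the error law.*

*(i) Uniformly over these laws, $\Delta(\hat F_J,F)=O_P(\delta_n)$.*

*(ii) If $F_0$ is standardized and $K(F_0)$ is finite, there is an $\eta>0$ such that $\Delta(\hat F_J,F)=O_P(n^{-1/2})$, uniformly over those laws with $\Delta(F,F_0)\le\eta$.*

**Proof.** Take $F=P_{x_0}^\circ$. By Lemma A.1(e), $P_x^\circ=R(x)F$ with $R$ continuous and $R(x_0)=I$. Define the errors by means of this $R$. We work on the event of Lemma A.2(b).

The path $R$ makes (2.2) at most $C\delta_n$. Hence the continuous path $U=\hat R^{-1}R$ satisfies

$$U(x_0)=I,\qquad\sup_{x\in J}\|U(x)F-F\|\le C\delta_n. \tag{2.3}$$

Moreover $\hat\varepsilon_i=u_{X_i}(\varepsilon_i)$, where $u_x$ is an affine map determined by the first half and $|u_x-U(x)|\le C\delta_n$.

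Condition on the first half and on the covariates. Then $\hat F_J$ is an average of independent elements of $\mathbb H$ with bounded second moments. It therefore differs by $O_P(n^{-1/2})$ from the average of the laws $u_{X_i}F$. Each of these is within $C\delta_n$ of $F$, so Lemma A.1(b) gives (i).

For (ii), Lemma A.1(d) gives $\|U(x)F-F\|\ge c|U(x)-I|$ as long as $|U(x)-I|\le c$. By (2.3) and continuity, $|U(x)-I|$ cannot reach $c$ when $n$ is large. Consequently

$$\sup_{x\in J}|u_x-I|\le C\delta_n. \tag{2.4}$$

Let $\bar u$ be the average of the maps $u_{X_i}$. By Lemma A.1(a), the average of the laws $u_{X_i}F$ equals

$$F+\dot F(\bar u-I)+O(\delta_n^2)=\bar uF+O(\delta_n^2).$$

Thus $\|\hat F_J-\bar uF\|=O_P(n^{-1/2})$. Since $\Delta(\bar uF,F)=0$, Lemma A.1(b) gives (ii). $\square$

The aligned residuals also give a Cramér–von Mises test. Take $J=[0,1]$ and write $\hat F=\hat F_J$. Let $\Pi$ and $\hat\Pi$ be the projections onto the orthogonal complements of the ranges of $\dot F$ and $\dot{\hat F}$. Let $F_X$ be the distribution function of $X$, and $\hat F_X$ its empirical version in the second half. Summing over that half, define

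$$Z_n(x)=(n/2)^{-1/2}\sum_i\{1(X_i\le x)-\hat F_X(x)\}\,\hat\Pi e(\hat\varepsilon_i),\qquad T_n=\int\|Z_n\|^2\,d\hat F_X.$$

The projection removes the effect of estimation, in the manner of Neyman (1959). Let $\hat\gamma_l$ be the eigenvalues of the empirical covariance operator of the $\hat\Pi e(\hat\varepsilon_i)$. We reject when $T_n$ exceeds the upper $\alpha$-quantile of $\sum_{j,l\ge1}\hat\gamma_l\xi_{jl}^2/(\pi j)^2$, where the $\xi_{jl}$ are independent standard normal variables.

**Theorem 2.2.** *Let $P\in\mathcal P$ satisfy (1.1) with $K(F)$ finite, and take $\Sigma$ continuous. Then the rejection probability tends to $\alpha$.*

*Further, let $\psi$ be bounded with $\int\psi(x,y)\,dF(y)=0$ for all $x$. If the law of $\varepsilon$ given $X=x$ is changed to $\{1+n^{-1/2}\psi(x,\cdot)\}F$, then*

$$T_n\xrightarrow{d}\int\|\mathbb B(F_X(x))+\mu(x)\|^2\,dF_X(x).$$

*Here $\mathbb B$ is an $\mathbb H$-valued Brownian bridge with covariance operator $\Gamma=\operatorname{Cov}(\Pi e(\varepsilon))$, and*

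$$\mu(x)=2^{-1/2}\int\{1(x'\le x)-F_X(x)\}\,\Pi\big(\psi(x',\cdot)F\big)\,dF_X(x').$$

The drift $\mu$ vanishes only if $\Pi(\psi(x,\cdot)F)$ is almost everywhere constant. That is the case in which the perturbation is, to first order, a change of $m$, $\Sigma$ and $F$.

**Proof.** First let $\psi=0$. After a fixed rotation of $\varepsilon$ we may assume $R(0)=I$, so that (2.4) applies. Condition as in the previous proof. Then $e(\hat\varepsilon_i)-e(\varepsilon_i)$ has mean $\dot F(u_{X_i}-I)+O(\delta_n^2)$ and variance $O(\delta_n^2)$.

The derivative of $y\mapsto e'(y)v(y)$ is bounded by $C|v|(1+|y|)$, so $\dot{\hat F}-\dot F=O_P(\delta_n)$. By Lemma A.1(c), $\dot F$ is injective. Hence $\hat\Pi-\Pi=O_P(\delta_n)$ in operator norm.

Since $\Pi\dot F=0$, the conditional means contribute $O_P(n^{1/2}\delta_n^2)=o_P(1)$ to $Z_n$. The centred parts contribute $O_P(\delta_n)$ in $L_2(\hat F_X)$. Up to $o_P(1)$ in that norm, we may therefore replace $\hat\Pi e(\hat\varepsilon_i)$ by $\Pi e(\varepsilon_i)$.

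After ordering the observations by covariate, the resulting process is a tied-down partial sum process of independent, identically distributed, square integrable elements of $\mathbb H$. The invariance principle (Kuelbs, 1973) gives the limit. The alternatives are contiguous, so the same replacement is valid under them, and Le Cam's third lemma gives $\mu$.

The average of $\|\hat\Pi e(\hat\varepsilon_i)-\Pi e(\varepsilon_i)\|^2$ is $o_P(1)$. Hence the empirical covariance operator tends to $\Gamma$ in trace norm, and its eigenvalues converge in $\ell_1$. The statement on the level follows once $\Gamma\ne0$.

If $\Gamma=0$, then $e(y)-e(y')$ lies in the finite-dimensional range of $\dot F$ for all support points $y,y'$. The support is then finite. In that case the first component of $\dot Fv$ is $\sum_yF\{y\}\,\mathrm i\langle t,v(y)\rangle e^{\mathrm i\langle t,y\rangle}$, which cannot be a difference of two distinct exponentials. $\square$

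**Remark.** The effect of estimation is present for $q=1$ as well, although Theorem 2.1 of Einmahl and Van Keilegom (2008a) states an expansion without it. Take their version with $\sigma\equiv1$ known, together with $m\equiv0$, uniform design, normal errors and the Nadaraya–Watson mean $\hat m$. Integrating their weighted expansion over $y$ would give

$$n^{-1/2}\sum_{i=1}^n\{1(X_i\le x)-\hat F_X(x)\}\hat m(X_i)=o_P(1),$$

with $\hat F_X$ based on the whole sample. But the left side is conditionally normal, with variance tending to $x(1-x)$. A first-order term is thus missing, of the kind that Birke et al. (2017) find for quantile residuals. We do not use that expansion.

Next we show that finiteness of the symmetry group is necessary for the parametric rate. Put $J_1=[0,1/3]$ and $J_2=[2/3,1]$, and define the following subsets of $\mathcal P$.

- $\mathcal H_0$ consists of the laws satisfying (1.1) on $[0,1]$.
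- $\mathcal H_1(\rho)$ consists of the laws satisfying (1.1) on $J_1$ and on $J_2$, with error laws at shape distance at least $\rho$.
- $\mathcal N=\mathcal N(F_0,\eta)$ consists of the laws with $\Delta(P_x,F_0)\le\eta$ for all $x$.

The minimax testing risk is

$$\mathcal R_n(\mathcal A,\mathcal B)=\inf_{\text{tests}}\Big\{\sup_{P\in\mathcal A}P(\text{reject})+\sup_{P\in\mathcal B}P(\text{accept})\Big\}.$$

For a compact group $G$ of rotations, with Haar probability $dR$, define

$$\tau_j^G(\psi)(y_1,\dots,y_j)=\int_G\prod_{l=1}^j\psi(Ry_l)\,dR,$$

regarded as an element of $L_2(F_0^{\,j})$.

**Theorem 2.3.** *Let $F_0$ satisfy assumption (F).*

*(i) For a sufficiently large constant $C$,*
$$\mathcal R_n\Big(\mathcal H_0,\ \big\{P\in\mathcal P:\sup_{x,x'}\Delta(P_x,P_{x'})\ge C\delta_n\big\}\Big)\to0.$$

*(ii) If $K(F_0)$ is finite and $\eta$ is small enough, then $\mathcal R_n(\mathcal H_0\cap\mathcal N,\mathcal H_1(\rho_n)\cap\mathcal N)\to0$ whenever $n^{1/2}\rho_n\to\infty$.*

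*(iii) If $K(F_0)$ is infinite, put $\rho_n=n^{-s/(2s+1)}(\log n)^{-s-q-11}$. Then for every $\eta>0$,*
$$\mathcal R_n(\mathcal H_0\cap\mathcal N,\mathcal H_1(\rho_n)\cap\mathcal N)\to1,$$
*and, with the infimum taken over all estimators of the error law $F$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde F}\ \sup_{P\in\mathcal H_0\cap\mathcal N}P\{\Delta(\tilde F,F)\ge\rho_n\}\ge\tfrac12 .$$

**Proof.** For (i), reject when $\sup_{x,x'}\Delta(\hat P_x,\hat P_{x'})>C\delta_n/2$, and apply Lemma A.2(b). For (ii), reject when $\Delta(\hat F_{J_1},\hat F_{J_2})>\rho_n/2$, and apply Theorem 2.1(ii). We prove (iii) in three steps.

*Step 1: two perturbations.* The infinite compact group $K(F_0)$ contains a circle $G=\{R_\theta\}$. The entries of $R_\theta$ are trigonometric polynomials in $\theta$. On some plane, $R_\theta$ acts as the rotation through a fixed nonzero integer multiple of $\theta$. Let $(r,\phi)$ be the polar coordinates of the projection of $y$ onto that plane.

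Since $F_0$ is standardized, $F_0(r>0)>0$. Choose a smooth, compactly supported function $b(y)\in[0,1]$ that depends only on $(|y|,r)$, vanishes near $r=0$, and satisfies $F_0(b=1)>0$. With $k=\lceil\log n\rceil$, put

$$\psi_1=\tfrac b2\{\cos k\phi+\cos(k+1)\phi\},\qquad\psi_2=\tfrac b2\{\cos k\phi+\cos((k+1)\phi+\pi/k)\}.$$

Their derivatives of order $j$ are $O(k^j)$.

As a function of $\theta$, $\psi_i(R_\theta y)$ contains only frequencies of modulus at least $k$. Replace $y$ by $R_\theta y$ and average over $\theta$. For large $n$, this gives

$$\int p\,\psi_i\,dF_0=0,\qquad\int\langle\nabla\psi_i(y),By\rangle\,dF_0(y)=0 \tag{2.5}$$

for all polynomials $p$ of degree at most two and all matrices $B$. For the second identity, note that the integrand becomes $\langle\nabla(\psi_i\circ R_\theta)(y),R_\theta^\top BR_\theta y\rangle$, and that $R_\theta^\top BR_\theta$ has bounded degree in $\theta$.

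Now expand the cosines in $\tau_j^G(\psi_i)$ into exponentials. A term survives the integration only if $a_1k+a_2(k+1)=0$, where $a_1,a_2$ are the signed counts of the two frequencies. Since $|a_1|+|a_2|\le j$, this forces $a_1=a_2=0$ when $j\le2k$. The phase $\pi/k$ then cancels. Hence

$$\tau_j^G(\psi_1)=\tau_j^G(\psi_2),\qquad j\le2k. \tag{2.6}$$

Set $M=\lfloor n^{1/(2s+1)}\rfloor$, $\rho=M^{-s}(\log n)^{-s-1}$ and $F_i=(1+\rho\psi_i)F_0$. By (2.5), both laws are standardized.

*Step 2: the shapes differ.* We show that

$$\Delta(F_1,F_2)\ge c\rho k^{-q-9}. \tag{2.7}$$

It suffices to consider rotations $R$ with $\|F_1-RF_2\|\le\rho$. Then $\|F_0-RF_0\|\le C\rho$. By Lemma A.1(c), $R=SQ$ with $Q\in K(F_0)$ and $|S-I|\le C\rho$.

Put $\tilde\psi=\psi_2\circ Q^{-1}$ and $\varphi=\psi_1-\tilde\psi$. The second identity in (2.5) holds for $\tilde\psi$ too, by a change of variables. A Taylor expansion therefore gives

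$$\begin{aligned}\int\varphi\,d(F_1-RF_2)&=\int\varphi\,(1+\rho\psi_1)\,dF_0-\int\varphi(Sy)\{1+\rho\tilde\psi(y)\}\,dF_0(y)\\&=\rho\int\varphi^2\,dF_0+O(k^2\rho^2).\end{aligned}$$

Let $\beta_1,\beta_2\in[-\pi,\pi]$ be the two angles appearing in $\psi_2$, reduced modulo $2\pi$. Then $k\beta_2-(k+1)\beta_1\equiv\pi\pmod{2\pi}$, so one of them has modulus at least $\pi/(2k+1)$. Hence $\tilde\psi\le1-(2k+1)^{-2}$ everywhere.

On the other hand, $\psi_1\ge1-\frac12(2k+1)^{-2}$ on the set $\{b=1,\ |\phi|\le(2k+1)^{-2}\}$. This set has $F_0$-measure at least $ck^{-2}$, because $\phi$ is uniform given $b=1$. Thus $\int\varphi^2dF_0\ge ck^{-6}$. Since $\|\varphi\|_{q+3}\le Ck^{q+3}$, inequality (2.1) yields (2.7).

*Step 3: conclusion.* By (2.7), $\Delta(F_1,F_2)>2\rho_n$ for large $n$. Also $\rho(kM)^s\to0$ and $n\rho^2/M\asymp(\log n)^{-2s-2}$. By (2.5) and (2.6), case (a) of Lemma A.3 applies with $D=2k+1$. Its three priors are supported in $\mathcal N$ for large $n$. Comparing $\mathbb P_{11}$ with $\mathbb P_{12}$ gives the bound for tests. Comparing $\mathbb P_{11}$ with $\mathbb P_{22}$ gives the bound for estimators. $\square$

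The last theorem describes the rates between the two extremes. Let $q\ge2$ and let $F_0$ be spherical, meaning that $K(F_0)=SO(q)$. Fix $\psi_1,\psi_2\in C_c^\infty(\mathbb R^q)$ that are orthogonal in $L_2(F_0)$ to the polynomials of degree at most two. Assume that $\psi_2\ne\psi_1\circ R$ in $L_2(F_0)$ for every rotation $R$. Define

$$D=\min\{j:\tau_j^{SO(q)}(\psi_1)\ne\tau_j^{SO(q)}(\psi_2)\},\qquad r_{n,D}=n^{-s/(2s+1-1/D)}.$$

The number $D$ is finite. Otherwise, for a Haar distributed $R$, the bounded random elements $\psi_i\circ R$ of $L_2(F_0)$ would have the same moments, hence the same law and the same support.

Let $\mathcal H_1^\psi(\rho)$ consist of the laws in $\mathcal P$ that satisfy (1.1) on $J_i$ with error law $(1+\rho\psi_i)F_0$, for $i=1,2$.

**Theorem 2.4.** *Let $F_0,\psi_1,\psi_2$ be as above, let $F_0$ satisfy (F), and let $\rho_n\to0$. Then*

$$\mathcal R_n\big(\mathcal H_0,\mathcal H_1^\psi(\rho_n)\big)\to\begin{cases}1&\text{if }\rho_n/r_{n,D}\to0,\\0&\text{if }\rho_n/r_{n,D}\to\infty.\end{cases}$$

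**Proof.** Write $r_n=r_{n,D}$. Rescaling $\rho_n$, we may assume $|\psi_i|\le1$.

For the lower bound, apply case (b) of Lemma A.3 with $G=SO(q)$, $k=1$ and $M=\lfloor r_n^{-1/s}\rfloor\le n^{1/(2s)}$. There $\lambda=n\rho_n^2/M$ satisfies $M\lambda^D\asymp(\rho_n/r_n)^{2D}\to0$. In particular $\lambda$ is polynomially small, so all conditions of the lemma hold.

For the upper bound, note that the two error laws are at shape distance $c\rho_n$. By Theorem 2.3(i), we may assume $\rho_n\le C\delta_n$.

*Step 1: a separating invariant.* Products of polynomials with smooth radial cutoff functions are dense in $L_2(F_0)$. Each lies in a finite-dimensional rotation invariant space. By the definition of $D$, there are such functions $g_1,\dots,g_D$ for which

$$\int\prod_{l=1}^D\Big(\int g_l\,(\psi_i\circ R)\,dF_0\Big)dR$$

takes different values for $i=1,2$.

Take a finite-dimensional invariant subspace of $C_c^\infty$ containing the $g_l$. Let the vector $\varphi$ list a basis of it that is orthonormal for Lebesgue measure. Then $\varphi(Ry)=U_R\varphi(y)$ with $U_R$ orthogonal, and $g_l=\langle a_l,\varphi\rangle$ for some vectors $a_l$. The multilinear form

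$$\Psi(z^1,\dots,z^D)=\int\prod_l\langle a_l,U_Rz^l\rangle\,dR$$

is invariant under the $U_R$. Write $\Psi(z)=\Psi(z,\dots,z)$ and $z_i=\int\varphi\psi_i\,dF_0$. Then $\Psi(z_1)\ne\Psi(z_2)$.

Put $z(x)=\int\varphi\,d(P_x^\circ-F_0)$. By (S), (V) and the chain rule, $z$ has bounded Hölder norm of order $s$. On an interval where (1.1) holds, $|z(x)|$ and $\Psi(z(x))$ are constant.

*Step 2: removing mean and covariance.* For each component $\varphi_j$, the functional $(a,B)\mapsto\int\langle\nabla\varphi_j,a+By\rangle\,dF_0$ vanishes when $a=0$ and $B$ is skew. It therefore equals $\langle a_*,a\rangle+\operatorname{tr}(WB)$ for a vector $a_*$ and a symmetric matrix $W$. Subtract $\langle a_*,y\rangle+y^\top Wy/2$ from $\varphi_j$, and centre the result under $F_0$. Call the resulting vector $\tilde\varphi$. Then

$$\int\tilde\varphi\,dP_x^\circ=z(x),\qquad\int\tilde\varphi'(y)v(y)\,dF_0(y)=0\quad\text{for all affine }v.$$

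For observations of the second half, put $\xi_i=\tilde\varphi\big(\hat V(X_i)^{-1/2}\{Y_i-\hat m(X_i)\}\big)$. Suppose that (1.1) holds on $J$ with $\|F-F_0\|\le C\delta_n$. Condition on the first half and on the covariates, and work on the event of Lemma A.2(b). For $X_i\in J$, the variable $\xi_i$ has bounded variance and mean $z(X_i)+O(\delta_n^2)$. Indeed, the linear term in its Taylor expansion is $\int\tilde\varphi'v\,d(P^\circ_{X_i}-F_0)$ with $|v|\le C\delta_n$, and this is $O(\delta_n^2)$ by (2.1).

*Step 3: estimating the invariant.* Divide the second half into $D$ parts of comparable size, and $J$ into equal cells of width $h\asymp r_n^{1/s}$. From part $l$, compute the polynomial fit $\hat z_c^{\,l}$ to the $\xi_i$ at the midpoint $x_c$ of cell $c$. These fits are conditionally independent. By Lemma A.2(a), they have means $z(x_c)+O(r_n)$ and variances $O(1/(nh))$.

Let $\hat\Psi_J$ be the average over cells of $\Psi(\hat z_c^{\,1},\dots,\hat z_c^{\,D})$. Let $\omega$ and $\Psi_J$ be the constant values of $|z|$ and $\Psi(z)$ on $J$. By multilinearity, the bias of $\hat\Psi_J$ is at most $Cr_n(\omega+r_n)^{D-1}$. Its variance is at most

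$$C\{n^{-1}(\omega+r_n)^{2D-2}+h(nh)^{-D}\}.$$

Since $n^{-1}\le r_n^2$ and $h(nh)^{-D}\asymp r_n^{2D}$, we obtain, uniformly,

$$\hat\Psi_J-\Psi_J=O_P\{r_n(\omega+r_n)^{D-1}\}. \tag{2.8}$$

If $D\ge2$, repeat the construction in degree two, with the inner product in place of $\Psi$. As $r_{n,2}\le r_n$, this gives an estimator with

$$\hat\omega_J^2-\omega^2=O_P\{r_n(\omega+r_n)\}. \tag{2.9}$$

*Step 4: the test.* Reject if all of the following hold, the second condition being omitted when $D=1$:

$$\|\hat P_0^\circ-F_0\|\le C_1\delta_n,\qquad\hat\omega_{J_1}^2\le C_1\rho_n^2,\qquad|\hat\Psi_{J_1}-\hat\Psi_{J_2}|\ge\tfrac12\rho_n^D|\Psi(z_1)-\Psi(z_2)|.$$

Under the alternative, $\omega=\rho_n|z_i|$ and $\Psi_{J_i}=\rho_n^D\Psi(z_i)$ on $J_i$. For large $C_1$, all conditions therefore hold with probability tending to one.

Under $\mathcal H_0$, the first condition fails with probability tending to one unless $\|F-F_0\|\le C\delta_n$. In the latter case (2.8) and (2.9) apply. If $D\ge2$ and $\omega^2>2C_1\rho_n^2$, the second condition fails by (2.9). Otherwise the third fails by (2.8), because $\Psi_{J_1}=\Psi_{J_2}$. All these statements are uniform. $\square$

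## 3. Examples and discussion

*Which case applies.* For $q=1$ the group $SO(1)$ is trivial, so the slow case never occurs. For $q\ge2$, normal errors and spherical Student errors with more than eight degrees of freedom fall under Theorem 2.3(iii).

Suppose next that the components of $\varepsilon$ are independent. If at most one is normal, every symmetry is a signed permutation (Comon, 1994), and the parametric rate is available. If two are normal, the rotations of their plane are symmetries, and it is not. For such errors the dividing line is thus the identifiability condition of independent component analysis.

*All exponents occur.* Let $F_0$ be the standard normal law in the plane, with polar coordinates $(r,\phi)$. Two different radial perturbations have $D=1$. For an integer $j\ge2$ and a nonzero $b\in C_c^\infty(0,\infty)$, put

$$\psi_{1,2}=b(r)\{\cos3\phi\pm\cos3(j-1)\phi\}.$$

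For $j=2$, a skewed law is compared with the normal law, and $D=2$. For $j\ge3$, the sign first enters through the relation between $j-1$ copies of the frequency $3$ and one copy of the frequency $3(j-1)$. Hence $D=j$. With $s=2$, the boundary $n^{-\gamma}$ has the following exponents.

| $D$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| $\gamma$ | $1/2$ | $4/9$ | $3/7$ | $8/19$ | $\to2/5$ |

*A fixed number of neighbours is not enough.* Einmahl and Van Keilegom (2008b) remove a scalar location by differencing three neighbouring responses. In the example just given, samples of size $D-1$ from the two error laws have the same distribution after a common uniform rotation. Every affine invariant statistic of $D-1$ observations therefore has the same law under both shapes. Since $D$ is arbitrary, no invariant of a fixed number of observations identifies the shape in the plane.

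*Scope.* The lower bounds concern performance that is uniform over a neighbourhood of $F_0$. In their construction $m=0$ and $\Sigma\Sigma^\top=I$. The function $\Sigma$ is infinitely differentiable but turns faster as $n$ grows, which (S) permits because the error law is nearly symmetric. We have not treated the smaller class in which $\Sigma$ itself obeys a fixed Hölder bound. The exact power of $\log n$ in Theorem 2.3, the range $s\le1/2$, vector covariates and finite-sample performance also remain open.

## Appendix A

Fix $s>1/2$ and $L>1$. The Hölder norm of order $s$ is the maximum of the supremum norms of the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, of exponent $s-\lceil s\rceil+1$, of the last of them. The assumptions are as follows.

**(X)** $X$ has a density on $[0,1]$ with values in $[1/L,L]$.

**(S)** For every measurable $g$ with $|g(y)|\le(1+|y|)^8$, the function $x\mapsto\int g\,dP_x$ has Hölder norm of order $s$ at most $L$.

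**(V)** All eigenvalues of $V(x)$ are at least $1/L$.

**(F)** The reference law $F_0$ is standardized, and $\int(1+|y|)^8\,dF_0<L$.

No density of the error is required.

**Lemma A.1.** *Let $F$ and $F_0$ be standardized laws.*

*(a) For every affine map $u$, $\|uF-F-\dot F(u-I)\|\le C|u-I|^2$.*

*(b) Let $Q$ be a law with second moments at most $C$ and covariance at least $cI$. If $\nu$ has mass one and $\|\nu-Q\|$ is small enough, then $\|\nu^\circ-Q^\circ\|\le C\|\nu-Q\|$.*

*(c) The kernel of $\dot F_0$ is the Lie algebra of $K(F_0)$. Moreover, $\|RF_0-F_0\|\ge c\operatorname{dist}(R,K(F_0))$ for all $R\in SO(q)$.*

*(d) If $K(F_0)$ is finite, there are $\eta,c>0$ such that $\|RF-F\|\ge c|R-I|$ whenever $\Delta(F,F_0)\le\eta$ and $|R-I|\le c$.*

*(e) If $P\in\mathcal P$ satisfies (1.1) on an interval $J$ with left endpoint $x_0$, then $P_x^\circ=R(x)P_{x_0}^\circ$ on $J$ for a continuous $R$ with $R(x_0)=I$.*

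**Proof.** We have $\|e'(y)\|\le C(1+|y|)$ and $\|e''(y)\|\le C$. Taylor's formula gives (a).

For (b), the norm controls the first two moments. The standardizing maps therefore satisfy $|u_\nu-u_Q|\le C\|\nu-Q\|$. A change of variables shows that affine maps in a compact set of invertible maps act boundedly on measures of mass zero. Hence

$$\|u_\nu\nu-u_QQ\|\le\|u_\nu(\nu-Q)\|+\|u_\nu Q-u_QQ\|\le C\|\nu-Q\|.$$

For (c), let $u_\theta$ be the affine flow generated by $v$. Each function $y\mapsto e^{\mathrm i\langle t,u_\theta y\rangle}$ is a constant multiple of an exponential $e^{\mathrm i\langle t',y\rangle}$. So $\dot F_0v=0$ implies that its $F_0$-integral has zero derivative in $\theta$. Thus $u_\theta F_0=F_0$. As $F_0$ is standardized, $u_\theta$ is a rotation and lies in $K(F_0)$. The reverse inclusion follows by differentiation.

Near $K(F_0)$, write $R=e^AQ$ with $Q\in K(F_0)$ and with $A$ skew and orthogonal to the Lie algebra. Then (a) gives $\|RF_0-F_0\|\ge c|A|-C|A|^2$. Away from $K(F_0)$, the asserted inequality follows by compactness.

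For (d), by (a) it suffices to bound the smallest singular value of $\dot F$ from below. Suppose that it tends to zero along a sequence with $\Delta(F,F_0)\to0$. Standardized laws are tight, so a subsequence converges weakly to a rotation $F'$ of $F_0$. Uniform integrability of $|y|$ and dominated convergence give $\dot F\to\dot F'$. But $\dot F'$ is injective by (c), a contradiction.

For (e), the path $x\mapsto P_x^\circ$ is continuous by (S) and (b). By compactness, the orbit containing it is homeomorphic to $SO(q)/K(P_{x_0}^\circ)$. The map from $SO(q)$ onto this quotient is a fibre bundle, so continuous paths lift. $\square$

**Lemma A.2.** *The following statements hold with probability tending to one, uniformly over $\mathcal P$.*

*(a) Take a subsample of size at least $cn$, and cells of width $h$ with $nh\ge n^c$. Every cell contains at most $Cnh$ of its points. The least squares weights reproduce polynomials of degree less than $s$ and satisfy $|w_i(x)|\le C/(nh)$. In particular, they reproduce any function of bounded Hölder norm up to an error $Ch^s$.*

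*(b) $\sup_x\{\|\hat P_x-P_x\|+\|\hat P_x^\circ-P_x^\circ\|\}\le C\delta_n$.*

**Proof.** Rescale each cell to $[0,1]$ and divide its polynomial Gram matrix by $nh$. By (X), the expectation of this matrix has eigenvalues between $c$ and $C$. Bernstein's inequality and a union bound transfer these bounds to all the empirical matrices. This gives the bounds in (a). The last statement in (a) follows from Taylor's formula.

For (b), condition on the covariates. Applying (a) and (S) to sines, cosines and monomials shows that the bias of $\hat P_x$ has norm $O(\delta_n)$. On each cell, the stochastic part is a polynomial in $x$ of bounded degree. It therefore suffices to control it at $\lceil s\rceil$ equally spaced points per cell.

With probability $1-O((\log n)^{-8})$, all $|Y_i|$ are at most $n^{1/8}\log n$. Truncation at this level changes the means by $O(n^{-3/4})$. We use the following inequality of Pinelis (1994). For independent centred elements of a Hilbert space, with norms at most $b$ and total variance at most $v$, the norm of the sum exceeds $a$ with probability at most $2\exp\{-a^2/(2v+2ab/3)\}$.

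Here $v\le C/(nh)$ and $b\le Cn^{1/4}(\log n)^2/(nh)$. Since $s>1/2$, we have $b\log n=o(\delta_n)$. A union bound gives the first estimate in (b). The second follows from Lemma A.1(b). $\square$

The final lemma shows that a smooth random rotation can hide a difference of shape.

**Lemma A.3.** *Let $F_0$ satisfy (F), and let $G$ be a closed connected subgroup of $K(F_0)$. Let $\psi_1,\psi_2$, which may depend on $n$, be smooth functions with the following properties:*

- *they are supported in a fixed ball, and $|\psi_i|\le1$;*
- *they are orthogonal in $L_2(F_0)$ to the polynomials of degree at most two;*
- *their derivatives of order $j\le\lceil s\rceil$ are bounded by $Ck^j$, where $k\ge1$;*
- *$\tau_j^G(\psi_1)=\tau_j^G(\psi_2)$ for $j<D$.*

*Put $F_i=(1+\rho\psi_i)F_0$ and $\lambda=n\rho^2/M$, where the integer $M$ satisfies $M\to\infty$ and $M\le n^{1-c}$. Assume that $\rho(kM)^s\to0$, that $\lambda\log n\to0$, and that either*

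*(a) $D\ge\log n$, or*

*(b) $D$ is fixed and $M\{\lambda^D+(\lambda\log n)^{D+1}\}\to0$.*

*Then for large $n$ there are three priors on $\mathcal P$, supported where $\sup_x\Delta(P_x,F_0)\le C\rho$, whose mixture laws $\mathbb P_{11},\mathbb P_{22},\mathbb P_{12}$ for the sample are at total variation distance $o(1)$ from one another. Under the prior of $\mathbb P_{ii}$, (1.1) holds on $[0,1]$ with error law $F_i$. Under the prior of $\mathbb P_{12}$, it holds on $J_1$ with $F_1$ and on $J_2$ with $F_2$.*

**Proof.** *Step 1: the priors.* Let $X$ be uniform, and divide $[0,1]$ into $M$ equal cells. Let $R_0,\dots,R_M$ be independent and Haar distributed on $G$. Since $G$ is compact and connected, its exponential map has a bounded measurable right inverse $\operatorname{Log}$. Choose a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. On cell $j$, put

$$R(x)=\exp\{\chi(Mx-j+1)\operatorname{Log}(R_jR_{j-1}^{-1})\}\,R_{j-1}.$$

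This path is smooth. For each $Q\in G$, the paths $R(\cdot)$ and $R(\cdot)Q$ have the same law.

Let $P_x$ have density $1+\rho\psi_x(R(x)^{-1}y)$ with respect to $F_0$. For $\mathbb P_{ii}$, take $\psi_x=\psi_i$. For $\mathbb P_{12}$, take $\psi_1$ to the left of a middle cell, $\psi_2$ to its right, and the interpolation $(1-\chi)\psi_1+\chi\psi_2$ within it.

All the $P_x$ are standardized. For $l\le\lceil s\rceil$, the $l$th derivative of the perturbation in $x$ is bounded by $C\rho(kM)^l$. Its Hölder norm is therefore at most $C\rho(kM)^s=o(1)$, uniformly in $y$. By (F), these laws belong to $\mathcal P$ for large $n$.

From now on we condition on covariates for which every cell contains at most $2n/M$ points. This event has probability tending to one.

It suffices to compare $\mathbb P_{11}$ with $\mathbb P_{22}$. To see this, replace the responses in the middle cell by independent draws from $F_0$. Each mixture changes in total variation by at most $\{(1+\rho^2)^{2n/M}-1\}^{1/2}=o(1)$. The data on the two sides of that cell are independent, since they involve disjoint sets of the $R_j$. On the left, $\mathbb P_{12}$ agrees with $\mathbb P_{11}$. On the right, it agrees with $\mathbb P_{22}$.

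*Step 2: complex likelihoods.* Let $\mathbb Q$ be the law under which all responses are independent with law $F_0$. For $w\in\mathbb C$, define

$$L_j^i(w)=\prod_{X_l\in\text{cell }j}\{1+w\rho\,\psi_i(R(X_l)^{-1}Y_l)\}.$$

Given the data, this is a function of $(R_{j-1},R_j)$. Call cell $j$ *$a$-good* if

$$\|L_j^i(w)-1\|_{L_2(G\times G)}\le\tfrac18\qquad\text{for }|w|\le a,\ i=1,2.$$

We claim that for all $a>0$,

$$\mathbb Q(\text{cell }j\text{ is not }a\text{-good})\le C\exp\{-c/(a^2\lambda)\}. \tag{A.1}$$

By enlarging $C$, we may assume $v=2a^2\lambda\le1/64$. Then $a\rho\le1/2$. Put $W=a\rho|\sum_l\psi_i(R(X_l)^{-1}Y_l)|$, the sum being over the cell. Expanding the logarithm gives $|L_j^i(w)-1|\le e^{W+v}-1$ for $|w|\le a$. This is less than $1/16$ if $W\le1/32$.

For fixed rotations, Hoeffding's lemma and the Cauchy–Schwarz inequality give

$$E_{\mathbb Q}\{e^{2W+2v}1(W>1/32)\}\le Ce^{-c/v}.$$

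Integration over $G\times G$ and Markov's inequality prove (A.1).

Let $A=(C_0\lambda\log n)^{-1/2}$, with $C_0$ so large that (A.1) is $O(n^{-4})$ at $a=A$. Note that $A\to\infty$. Let $\mathcal E_j$ be the event that the first $j$ cells are $A$-good.

*Step 3: the Schwarz lemma.* Put

$$\Lambda_j^i(w)=E\prod_{l\le j}L_l^i(w),\qquad\ell_j^i=\Lambda_j^i/\Lambda_{j-1}^i,$$

where the expectation is over the rotations only. Then $\ell_j^i(1)$ is the conditional density of cell $j$ given the earlier cells, under $\mathbb P_{ii}$ and relative to $\mathbb Q$. These ratios obey the recursion

$$\ell_j\,\pi_j(R')=1+\int\{L_j(R,R')-1\}\pi_{j-1}(R)\,dR,\qquad\int\pi_j=1,\quad\pi_0=1, \tag{A.2}$$

where $i$ and $w$ are suppressed.

Suppose that cell $j$ is $a$-good, that $|w|\le a$ and that $\|\pi_{j-1}\|_2\le2$. The integral in (A.2) then has $L_2$-norm at most $1/4$. Hence $|\ell_j-1|\le1/4$ and $\|\pi_j\|_2\le5/3$. By induction, on $\mathcal E_j$ both functions $\ell_j^i$ are analytic in $|w|\le A$ and within $1/4$ of one.

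The coefficient of $w^p$ in $\Lambda_j^i$ is $\rho^p$ times a sum of terms $E\prod_l\psi_i(R(X_l)^{-1}Y_l)$, each over $p$ distinct observations. By the invariance noted in Step 1, such a term equals the expectation of $\tau_p^G(\psi_i)$ at the points $R(X_l)^{-1}Y_l$. For $p<D$, it is therefore almost surely the same for $i=1,2$. Since $\Lambda_j^i(0)=1$, the function $\ell_j^2-\ell_j^1$ has a zero of order at least $D$ at the origin.

Put $\zeta_j=\ell_j^2(1)/\ell_j^1(1)-1$. The Schwarz lemma gives $|\zeta_j|\le A^{-D}$ on $\mathcal E_j$. In case (a), it follows that

$$E_{11}\sum_{j=1}^M\zeta_j^2\,1(\mathcal E_j)\to0. \tag{A.3}$$

*Step 4: proof of (A.3) in case (b).* Let $\tilde\ell_j^i$ be computed from cells $j-D+1,\dots,j$ alone, by starting (A.2) from the constant function. For $j\le D$, put $\tilde\ell_j^i=\ell_j^i$.

The two starting functions differ by $O(w)$. Each step of (A.2) multiplies the difference by $O(w)$, because $L_j-1=O(w)$. Thus $\ell_j^i-\tilde\ell_j^i$ vanishes to order at least $D+1$ at the origin. As in Step 3, $\tilde\ell_j^2-\tilde\ell_j^1$ vanishes to order at least $D$.

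Let $A_j$ be the supremum of the numbers $a$ for which these last cells are all $a$-good. Applying the Schwarz lemma with radii $A$ and $A_j$, we obtain

$$|\zeta_j|\le C(A^{-D-1}+A_j^{-D})\qquad\text{on }\mathcal E_j.$$

By (A.1), $E_{\mathbb Q}A_j^{-4D}\le C\lambda^{2D}$. The marginal density of these cells under $\mathbb P_{11}$ has second moment at most $e^{2D\lambda}$ under $\mathbb Q$. The Cauchy–Schwarz inequality gives $E_{11}A_j^{-2D}\le C\lambda^D$. The left side of (A.3) is therefore at most $CM\{\lambda^D+(\lambda\log n)^{D+1}\}$, which tends to zero.

*Step 5: conclusion.* Let $\mathcal F_j$ be generated by the responses in the first $j$ cells. On $\mathcal E_{j-1}$ we have $0\le\ell_j^i(1)\le2\|L_j^i(1)\|_2$. Also $E_{\mathbb Q}\|L_j^i(1)\|_2^2\le e^{2\lambda}$. By the Cauchy–Schwarz inequality and the choice of $A$,

$$E_{\mathbb Q}\{\ell_j^i(1)\,1(\text{cell }j\text{ is not }A\text{-good})\mid\mathcal F_{j-1}\}\le Cn^{-2}\qquad\text{on }\mathcal E_{j-1}. \tag{A.4}$$

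Summing over $j$ shows that $\mathbb P_{11}(\mathcal E_M)\to1$.

Under $\mathbb P_{11}$, the $\zeta_j$ are martingale differences. By (A.4), the conditional mean of $\zeta_j1(\mathcal E_j)$ is $O(n^{-2})$. Together with (A.3), this shows that $\sum_j\zeta_j$ and $\sum_j\zeta_j^2$ tend to zero in $\mathbb P_{11}$-probability. Therefore

$$\frac{d\mathbb P_{22}}{d\mathbb P_{11}}=\prod_{j=1}^M(1+\zeta_j)\to1$$

in $\mathbb P_{11}$-probability, and the total variation distance tends to zero. $\square$
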